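# A one-step reduction of testing identity to testing uniformity

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldreich (2016) showed that $\epsilon$-testing equality to any fixed distribution over $[n]$ reduces to $\epsilon/3$-testing uniformity over $[6n]$. His reduction composes three randomized mappings and passes through "grained" distributions. We give a direct proof that takes a few lines. Our mapping rolls a die. On five of the faces it splits the sample, as done by Diakonikolas and Kane, and on the sixth it ignores the sample and supplies the probability mass that is missing for uniformity.

The analysis is a single identity, which shows that distances are multiplied by exactly $5/6$. For a target domain of size $m\ge n$, the same argument gives the factor $1-(n-1)/m$. We show separately that this factor is the best possible when $m\geq 3(n-1)$.

## Contents

1. Introduction
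2. Preliminaries
3. The reduction
4. On the optimality of the reduction

## 1 Introduction

Following Goldreich [7], we consider reducing the task of testing equality to a fixed distribution to the special case in which that distribution is uniform. We present a simpler proof of his theorem, which also yields a better constant.

**The problem at a glance.** A distribution $q$ over $[n]$ is known, and we obtain samples of an unknown distribution $p$ over $[n]$. To *$\epsilon$-test equality to $q$* is to tell whether $p=q$ or $p$ is $\epsilon$-far from $q$ in total variation distance. A reduction to $\epsilon'$-testing equality to $U_m$, the uniform distribution over $[m]$, is a randomized mapping that is applied to each sample separately. It must turn $q$ into $U_m$, and turn every $p$ that is $\epsilon$-far from $q$ into a distribution that is $\epsilon'$-far from $U_m$.

**Theorem 1** (uniformity is complete [7, Thm. 1]): *Let $q$ be any distribution over $[n]$. Then there is a single randomized mapping that, for all $\epsilon>0$, reduces $\epsilon$-testing equality to $q$ to $\epsilon/3$-testing equality to $U_{6n}$.*

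**The proof at a glance.** Splitting each $i$ into $\lfloor 5n\cdot q(i)\rfloor+1$ equally likely copies preserves distances and uses at most $6n$ points. It leaves $q$ with mass at most $1/(5n)$ on each point. Hence, five sixths of the split distribution fit underneath $U_{6n}$, and what remains is one sixth of some known distribution $r$. We output a split sample with probability $5/6$, and a sample of $r$ otherwise. Since $r$ does not depend on the unknown distribution, it cancels when we compare the images of $p$ and $q$.

**History and credits.** The theorem and the notion of reduction are due to Goldreich [7]. His proof mixes the input with $U_n$, rounds probabilities down by diverting mass to an extra element, and then splits the elements. All the later proofs that we know of follow these three steps. They include the one in Canonne's monograph [1, Sec. 2.2.3], which has parameters $4n$ and $\epsilon/4$, its adaptations in [2, 6], and the recent account in [5, Sec. 5.1.3].

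The ingredients of our proof are not new. Subdividing elements in order to approach uniformity appears in Diakonikolas, Kane and Nikishkin [4]. The splitting that we use, with $n$ in place of $5n$, is that of Diakonikolas and Kane [3, Def. 2.4 and Prop. 2.7], whose work inspired [7]. They noted that it preserves distances and makes all probabilities small, and then invoked an $\mathcal L_2$-tester. Mixing with a fixed distribution (namely, $U_n$) is the first step in [7]. Writing a distribution as a mixture of a part that it dominates and a residual is a standard device in coupling and Markov chains (see, e.g., [8]).

Our contribution is the observation that mixing *after* the splitting, and with the *residual* distribution, makes the rounding step unnecessary. We have not seen this in the literature. None of the cited results is assumed below.

## 2 Preliminaries

We identify a distribution over $[n]$ with its vector of probabilities, and write $\|v\|=\sum_i|v(i)|$. The distance between $p$ and $q$ is $\Delta(p,q)=\|p-q\|/2$, and they are *$\epsilon$-far* if $\Delta(p,q)>\epsilon$.

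As in [7], a randomized mapping $F$ from $[n]$ to $[m]$ is called a *filter*. We denote by $Fp$ the distribution of $F(i)$ when $i$ is drawn from $p$; that is,
$$(Fp)(j)=\sum_{i\in[n]}p(i)\cdot\Pr[F(i)=j].\tag{1}$$

**Definition 2** (reductions [7, Def. 3]): *A filter $F$ reduces $\epsilon$-testing equality to $q$ to $\epsilon'$-testing equality to $U_m$ if $Fq=U_m$, and $\Delta(Fp,U_m)>\epsilon'$ whenever $\Delta(p,q)>\epsilon$.*

Applying $F$ with fresh coins to independent samples of $p$ gives independent samples of $Fp$, which can be handed to any uniformity tester.

## 3 The reduction

### 3.1 The filter and its analysis

Fix a distribution $q$ over $[n]$, and let $k_i=\lfloor 5n\cdot q(i)\rfloor+1$. Since $\sum_i k_i\le 5n+n$, we can fix disjoint sets $S_1,\ldots,S_n\subseteq[6n]$ with $|S_i|=k_i\geq1$. Let $G$ be the filter that maps $i$ to a uniformly selected element of $S_i$. Thus, $Gp$ equals $p(i)/k_i$ at each point of $S_i$, and vanishes outside these sets. Define
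$$r=6\cdot U_{6n}-5\cdot Gq.\tag{2}$$
The entries of $r$ sum to $6-5=1$. They are non-negative, because $5q(i)/k_i\le 1/n$ for every $i$. So $r$ is a distribution over $[6n]$.

**Algorithm 3** (the filter $F$): *On input $i\in[n]$, output $G(i)$ with probability $5/6$, and output a sample of $r$ otherwise.*

**Theorem 4** (Theorem 1, strengthened): *For every distribution $p$ over $[n]$, it holds that $\Delta(Fp,U_{6n})=\frac56\cdot\Delta(p,q)$.*

**Proof:** By Eq. (2),
$$Fp-U_{6n}\;=\;\frac56\cdot Gp+\frac16\cdot r-U_{6n}\;=\;\frac56\cdot(Gp-Gq).$$
Since the $S_i$'s are disjoint, $\|Gp-Gq\|=\sum_i k_i\cdot\frac{|p(i)-q(i)|}{k_i}=\|p-q\|$. ■

In particular, $Fq=U_{6n}$, and $\Delta(p,q)>\epsilon$ implies $\Delta(Fp,U_{6n})>5\epsilon/6>\epsilon/3$. Since $F$ does not depend on $\epsilon$, **this completes the proof of Theorem 1**. The rest of the paper is not needed for it.

**Digest.** Splitting alone yields exact uniformity only for grained distributions, whose probabilities are all multiples of $1/m$. For this reason, the proof in [7] first makes $q$ grained, by discarding each sample $i$ with a probability that depends on $i$. This distorts distances unevenly, and may erase the light elements altogether. It therefore calls for another filter that eliminates light elements, and for an estimate of the distortion. In Algorithm 3, all samples are discarded with the *same* probability. There is no distortion to estimate, and light elements (including those with $q(i)=0$) need no special treatment.

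### 3.2 Two comments

**Implementing the filter.** Sampling $r$ is easy. Let $S_0=[6n]\setminus\bigcup_{i\in[n]}S_i$ and $d_i=k_i-5n\cdot q(i)\in(0,1]$. Select $i\in[n]$ uniformly, output $G(i)$ with probability $d_i$, and otherwise output a uniform element of $S_0$.

Each point of $S_i$ is then output with probability $d_i/(nk_i)=(1/n)-5q(i)/k_i$. The second branch is taken with probability $\sum_i(1-d_i)/n=|S_0|/n$, so each point of $S_0$ is output with probability $1/n$. Both values agree with Eq. (2). Hence, taking the $S_i$'s to be intervals and tabulating their endpoints, each invocation of $F$ uses a constant number of arithmetic operations and random choices.

**Other domain sizes.** The numbers 5 and 6 play no special role.

**Proposition 5** (a general target domain): *For all $m\ge n\ge2$ and every distribution $q$ over $[n]$, there is a filter $F$ from $[n]$ to $[m]$ such that every distribution $p$ over $[n]$ satisfies*
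$$\Delta(Fp,U_m)=\Big(1-\frac{n-1}{m}\Big)\cdot\Delta(p,q).$$

**Proof:** Let $t=m-n+1$ and $k_i=\max(1,\lceil t\cdot q(i)\rceil)$. Then $t\cdot q(i)\le k_i\le t\cdot q(i)+1$, and the second inequality is strict when $q(i)>0$. Hence $\sum_ik_i<t+n=m+1$, and we can define $G$ as before, using disjoint subsets of $[m]$. All entries of $Gq$ are at most $1/t$, so $r=(m\cdot U_m-t\cdot Gq)/(m-t)$ is a distribution. Let $F(i)$ be $G(i)$ with probability $t/m$, and a sample of $r$ otherwise. Then $Fp-U_m=(t/m)\cdot(Gp-Gq)$, and again $\|Gp-Gq\|=\|p-q\|$. ■

For example, the proximity parameter $\epsilon/3$ of Theorem 1 is already attained with $m=\lceil 3n/2\rceil$. For comparison, the best setting of the trade-off in [7, Sec. 3.3] guarantees the factor $(1-\sqrt{n/m})^2$.

## 4 On the optimality of the reduction

One may wonder whether a more elaborate filter could lose less in the proximity parameter. Suppose that a single filter $F$ reduces $\epsilon$-testing equality to $q$ to $\alpha\epsilon$-testing equality to $U_m$, for all $\epsilon>0$. Letting $\epsilon$ approach $\Delta(p,q)$ from below, we get
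$$Fq=U_m\quad\text{and}\quad\Delta(Fp,U_m)\ge\alpha\cdot\Delta(p,q)\ \text{ for every }p.\tag{3}$$

**Theorem 6** (optimality of Proposition 5): *Let $n\ge2$, $m\ge3(n-1)$ and $\alpha>1-(n-1)/m$. Then there is a distribution $q$ over $[n]$ for which no filter from $[n]$ to $[m]$ satisfies Eq. (3).*

In particular, $5/6$ is the best constant that holds for all $n$ when the target is $U_{6n}$.

**Proof:** Let $N=n-1$, and note that $\alpha>2/3$. Pick $\eta\in(0,1/2]$ such that $\alpha(1-\eta)>1-N/m$. Let $q(i)=\eta/N$ for $i\in[N]$, and $q(n)=1-\eta$. Assume that $F$ satisfies Eq. (3), and extend it linearly to $\mathbb R^n$ via Eq. (1). Since $q$ has full support, every vector $v$ whose entries sum to zero is a multiple of $p-q$ for some distribution $p$. Hence $\|Fv\|\ge\alpha\|v\|$ for every such $v$.

We first show that
$$\|Fw\|\ge\|w\|/3\quad\text{for every $w\in\mathbb R^n$ supported on }[N].\tag{4}$$
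Let $\sigma=\sum_iw(i)$. The entries of $w-\sigma q$ sum to zero, and
$$\|w-\sigma q\|\ge(\|w\|-\eta|\sigma|)+(1-\eta)|\sigma|\ge\|w\|.$$
The entries of $Fw$ sum to $\sigma$, so $|\sigma|\le\|Fw\|$. Thus $\alpha\|w\|\le\|Fw-\sigma U_m\|\le2\|Fw\|$, and Eq. (4) follows.

Now let $p$ be uniform over $[N]$, so that $\Delta(p,q)=1-\eta$. Define
$$B=\{j\in[m]:(Fp)(j)\ge1/m\},\qquad L=\{i\in[N]:\Pr[F(i)\notin B]<1/3\}.$$
We claim that $|L|\le|B|$. Otherwise, by counting dimensions, there is a non-zero $w$ supported on $L$ such that $Fw$ vanishes on $B$. But then $\|Fw\|\le\sum_{i\in L}|w(i)|\cdot\Pr[F(i)\notin B]<\|w\|/3$, contrary to Eq. (4).

Using this claim and $m\ge3N$, we obtain
$$\begin{aligned}
1-\Delta(Fp,U_m)&=\sum_{j\in[m]}\min\big((Fp)(j),1/m\big)\\
&=\frac{|B|}{m}+\frac1N\sum_{i\in[N]}\Pr[F(i)\notin B]\\
&\ge\frac{|L|}{m}+\frac{N-|L|}{3N}\;\ge\;\frac Nm.
\end{aligned}$$
Hence $\Delta(Fp,U_m)\le1-N/m<\alpha\cdot\Delta(p,q)$, which contradicts Eq. (3). ■

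**An open problem.** Theorem 6 does not cover the smallest target domains.

**Open Problem 7** (small target domains): *For $n\le m<3(n-1)$, what is the largest $\alpha$ such that every distribution $q$ over $[n]$ has a filter to $[m]$ that satisfies Eq. (3)?*
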